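# How long can a robust limit cycle be? Fractal exponents and data-driven design for switched affine systems

Claude

*Autonomous unpublished manuscript*

**Summary.** A memoryless switching law can reproduce a periodic mode sequence only if the state reveals the current phase. This paper asks how long such a sequence can be under disturbances of amplitude $\lambda$. The mode matrices are assumed invertible and stable under arbitrary switching. The LMI design of Seuret, Albea and Gordillo is shown to match the best memoryless law, up to a constant factor in $\lambda$, even when it only uses uniformly exciting data with noise of amplitude $\lambda$. As $\lambda\to0$, the growth exponent of the maximal length lies between the dynamical dimension and the upper box dimension of the self-affine set generated by the modes, whatever the overlaps. It equals the affinity dimension for almost all affine terms when the matrices have norm below $1/2$. It equals the state dimension for quadratically stable systems that satisfy a controllability condition and are sampled fast enough. Two examples show that it can be smaller than the box dimension and larger than the Hausdorff dimension.

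## 1 Introduction

Switched affine systems are the usual models of devices, such as power converters, whose only control action is the choice of a mode. In discrete time they cannot in general be held at a prescribed operating point, and the natural targets are limit cycles [2]. The min-switching law of [3] reaches such a target without a clock. Seuret, Albea and Gordillo [1] extended this law to bounded disturbances and to models known only through noisy data. Their Linear Matrix Inequalities (LMIs) give one ellipsoid per phase of the cycle. The switching signal is guaranteed to become periodic when these ellipsoids are disjoint.

In the data-driven example of [1], the noise level had to be lowered when the cycle was lengthened from two to four steps. This raises the following question: *how long can a cycle be if a memoryless law must reproduce it at a given noise level, and how much of this length is lost by using LMIs and data?*

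The question leads to periodic orbits whose points are far apart. The closest work is that of Kong, Wang and Yu [5], who define a *periodic dimension* by comparing the period of an orbit with its smallest gap. They bound it by the upper box dimension, and prove that it equals the Hausdorff dimension for strongly separated self-similar systems. They also report an earlier result of Gan and Yu on toral endomorphisms. A related invariant for aperiodic orbits is studied in [6]. These computations do not cover a typical switched affine system, whose modes are not similarities and have overlapping images.

For invertible modes that are stable under arbitrary switching, the objectives of this paper are the following.

- Construct separated cycles whose length exponent approaches the dimension of any ergodic measure, without a conformality or separation condition.
- Prove that the model-based LMIs of [1], and the data-driven ones under uniform excitation, have the same length exponent as the best memoryless law.
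- Compute this exponent for several classes of systems, and show that in general it is neither the Hausdorff nor the box dimension.

Section 2 constructs separated cycles. Section 3 bounds what any memoryless law can do, and Section 4 gives the main result on data-driven design. Section 5 evaluates the exponent, and Section 6 treats examples.

**Notations.** Norms are Euclidean, and $\mathcal E(M,h)=\{x:(x-h)^\top M(x-h)\le1\}$. The set of modes is $\mathbb K=\{1,\dots,K\}$ with $K\ge2$, and $f_j(x)=A_jx+B_j$ on $\mathbb R^n$. For a word $\mathbf j=(j_1,\dots,j_m)$ of length $|\mathbf j|=m$, the map $f_{\mathbf j}=f_{j_m}\circ\dots\circ f_{j_1}$ has linear part $A_{\mathbf j}$. The shift is $(S\sigma)_t=\sigma_{t+1}$. The distance between two subspaces of equal dimension is the largest distance from a unit vector of one to the other. The dimension of a measure is the infimum of the Hausdorff dimensions of sets of positive measure.

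## 2 Separated cycles

### 2.1 Setting and statement

The following assumption holds throughout.

**Assumption 1.** The matrices $A_j$ are invertible, and there are $C\ge1$ and $\gamma\in(0,1)$ such that $\|A_{\mathbf j}\|\le C\gamma^{|\mathbf j|}$ for all words $\mathbf j$.

Each $\sigma\in\mathbb K^{\mathbb Z}$ then has a unique bounded trajectory
$$x_t(\sigma)=\lim_{k\to\infty}f_{\sigma_{t-1}}\circ\dots\circ f_{\sigma_{t-k}}(0),\qquad \|x_t(\sigma)\|\le R:=\frac{C\max_j\|B_j\|}{1-\gamma}.$$
The points $x_0(\sigma)$ form the self-affine set $\Lambda$. Its *dynamical dimension* $d_{\rm dyn}$ is the supremum of the dimension of the distribution of $x_0(\sigma)$ over all stationary ergodic laws of $\sigma$.

Laws that are only invariant and ergodic for some $S^m$ may be included in this supremum. Indeed, the average of their $m$ shifts is ergodic for $S$, and this averaging does not lower the dimension because the $f_j$ are invertible.

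A *cycle* is a periodic sequence $\nu:\mathbb Z\to\mathbb K$. Its minimal period is $N_\nu$, and its limit cycle is $\rho_t=x_t(\nu)$.

**Definition 1.** A cycle is *$r$-separated* if $\|\rho_s-\rho_t\|\ge r$ whenever $s\not\equiv t\pmod{N_\nu}$. The largest minimal period of such a cycle is $L(r)$, and
$$\underline d=\liminf_{r\to0}\frac{\log L(r)}{\log(1/r)},\qquad \overline d=\limsup_{r\to0}\frac{\log L(r)}{\log(1/r)}.$$
When these numbers agree, their value is written $d$.

**Theorem 1.** Under Assumption 1, $\;d_{\rm dyn}\le\underline d\le\overline d\le\overline{\dim}_B\Lambda$.

### 2.2 Two lemmas

The first lemma turns a random switching signal whose state is well spread at every instant into a long separated cycle. Put $c_1=5C/(1-\gamma)$.

**Lemma 1.** Let $r>0$, and let the integer $k\ge1$ satisfy $CR\gamma^k\le r$. Let $\sigma$ be a random sequence whose blocks $(\sigma_{lk},\dots,\sigma_{lk+k-1})$, $l\in\mathbb Z$, are independent and identically distributed. Assume that
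$$\mathbb P\big(\|x_t(\sigma)-y\|\le c_1r\ \big|\ (\sigma_t,\dots,\sigma_{t+|\mathbf j|-1})=\mathbf j\big)\le\pi \tag{1}$$
for all $t$, all $y$ and all words $\mathbf j$ of positive probability. If $132k^2\pi\le1$, then $L(r)\ge1/(44k\pi)$.

*Proof.* Let $b=\lfloor1/(22k^2\pi)\rfloor\ge6$ and $N=bk\ge1/(44k\pi)$. Let $\nu$ be the $N$-periodic extension of $(\sigma_0,\dots,\sigma_{N-1})$. For any sequence, the truncated state $\hat x_t=f_{\sigma_{t-1}}\circ\dots\circ f_{\sigma_{t-k}}(0)$ lies within $r$ of $x_t$.

Represent each pair of distinct residues modulo $N$ by integers $s,t$ with $0<t-s\le N/2$. Call the pair *bad* if $\|\hat x_s(\nu)-\hat x_t(\nu)\|\le3r$.

The interval $[s-k,t)$ meets at most $b/2+5/2\le b$ blocks, so $\nu$ and $\sigma$ have the same law on it. The probability that the pair is bad is therefore at most $\mathbb P(\|x_s(\sigma)-x_t(\sigma)\|\le5r)$. Condition on $\mathbf j=(\sigma_s,\dots,\sigma_{t-1})$, and let $y$ be the fixed point of $f_{\mathbf j}$. Then
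$$x_s-x_t=(I-A_{\mathbf j})(x_s-y),\qquad\|(I-A_{\mathbf j})^{-1}\|\le C/(1-\gamma).$$
By (1), each pair is bad with probability at most $\pi$.

Each of these events is determined by at most four blocks, and each block is involved in fewer than $2kN$ events. Each event is thus mutually independent of all but at most $D$ others, where $D+1\le8kN$. The Lovász local lemma [8] states that all the events can be avoided if $\mathrm e\,\pi(D+1)\le1$. This holds because $8\mathrm e<22$.

If no pair is bad, then $\|\rho_s-\rho_t\|>r$ for $s\not\equiv t\pmod N$. In particular $N_\nu=N$. ∎

An ergodic law need not have independent blocks, and its dimension only controls the mass of typical balls. The second lemma removes both obstacles.

**Lemma 2.** Let $0<d'<d_{\rm dyn}$. There are $m\ge1$, $\mathcal J\subset\mathbb K^m$ and $c_2>0$ such that, if the blocks $(\sigma_{lm},\dots,\sigma_{lm+m-1})$ are independent and uniform on $\mathcal J$, then
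$$\mathbb P(\|x_0(\sigma)-y\|\le r)\le c_2r^{d'}\qquad\text{for all }y\in\mathbb R^n,\ r>0 .$$

The proof uses two published results about an ergodic law. Write $M_t(\sigma)=(A_{\sigma_{-1}}\cdots A_{\sigma_{-t}})^{-1}$.

*Oseledets' theorem* [9]. Let $-\chi_1>\dots>-\chi_s$ be the distinct Lyapunov exponents, which are negative here. Let $E^i(\sigma)$ be the sum of the first $i$ Oseledets spaces, and $V^i(\sigma)$ the sum of the others. The matrix $M_t$ maps the splitting $\mathbb R^n=E^i\oplus V^i$ at $\sigma$ to the splitting at $S^{-t}\sigma$. Almost surely,
$$\tfrac1t\log\|M_t|_{E^i}\|\to\chi_i,\qquad \theta^i_t:=\|M_t|_{E^i}\|\,\|(M_t|_{V^i})^{-1}\|\to0, \tag{2}$$
with the convention $\theta^s_t=0$.

*Feng's formula* [7, Theorem 1.3]. Let $h_0$ be the entropy of the law. For $1\le i\le s$, let $h_i$ be the conditional entropy of $\sigma_{-1}$ given $(\sigma_t)_{t\ge0}$ and the affine subspace $x_0+V^i$. Then $h_0\ge\dots\ge h_s\ge0$, and the distribution of $x_0$ has dimension
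$$\sum_{i=1}^s\frac{h_{i-1}-h_i}{\chi_i}. \tag{3}$$

*Proof of Lemma 2.* Fix an ergodic law $\mathbb P_0$ for which (3) exceeds $d'$, and fix $\epsilon>0$. Let $\mathbb B$ be the closed ball of radius $R+1$ about the origin. Steps 1–3 construct $m$, $\mathcal J$ and nonempty families $\mathcal V_1,\dots,\mathcal V_s$ of subspaces with the following properties.

- **(a)** $|\mathcal J|\ge \mathrm e^{m(h_0-2\epsilon)}$.
- **(b)** If $\mathbf j\in\mathcal J$ and $V\in\mathcal V_i$, then $A_{\mathbf j}^{-1}V\in\mathcal V_i$, and $\operatorname{dist}(v,A_{\mathbf j}^{-1}V)\le \mathrm e^{m(\chi_i+\epsilon)}\operatorname{dist}(A_{\mathbf j}v,V)$ for all $v$.
- **(c)** An affine subspace with direction in $\mathcal V_i$ meets $f_{\mathbf j}(\mathbb B)$ for at most $\mathrm e^{m(h_i+2\epsilon)}$ words $\mathbf j\in\mathcal J$.

*Step 1: the families $\mathcal V_i$.* Choose a value $(\bar E^i,\bar V^i)_i$ of the splittings that lies in the support of their joint distribution. For $\epsilon_0>0$, let $G$ be the set of $\sigma$ whose subspaces are all within $\epsilon_0$ of these. Then $\mathbb P_0(G)>0$. Let $\mathcal V_i$ consist of the subspaces within $2\epsilon_0$ of $\bar V^i$.

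By continuity, $\epsilon_0$ and $c>0$ can be fixed so that two facts hold for all $\sigma\in G$ and $V\in\mathcal V_i$. First, $V$ is the graph of a linear map $V^i(\sigma)\to E^i(\sigma)$ of norm at most one. Second, $\operatorname{dist}(e,V)\ge c\|e\|$ for all $e\in E^i(\sigma)$.

The first fact gives
$$\operatorname{dist}\big(M_tV,\,V^i(S^{-t}\sigma)\big)\le\theta^i_t. \tag{4}$$
Decomposing a vector $z$ along $E^i(\sigma)\oplus V$, the second gives
$$\operatorname{dist}(M_tz,M_tV)\le c^{-1}\|M_t|_{E^i}\|\operatorname{dist}(z,V). \tag{5}$$

*Step 2: a probability on words.* There is a positive probability vector $q_i(\cdot\mid\xi,Z)$ on $\mathbb K$, continuous in the one-sided sequence $\xi$ and the affine subspace $Z$, such that
$$-\mathbb E_0\log q_i\big(\sigma_{-1}\mid(\sigma_t)_{t\ge0},\,x_0+V^i\big)<h_i+\epsilon. \tag{6}$$
To obtain it, mix the true conditional distribution with a small multiple of the uniform one. Then approximate the result in $L^1$ by continuous probability vectors with the same positive lower bound.

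For an affine subspace $Z$ of the same dimension as $V^i$ and a word $\mathbf j\in\mathbb K^m$, put $Z_0=Z$, $Z_{t+1}=f_{j_{m-t}}^{-1}(Z_t)$ and
$$Q_Z(\mathbf j)=\prod_{t=0}^{m-1}q_i\big(j_{m-t}\mid(j_{m-t+1},\dots,j_m,1,1,\dots),\,Z_t\big).$$
Summing over $j_1$, then over $j_2$, and so on, shows that $\sum_{\mathbf j}Q_Z(\mathbf j)=1$.

Now let $\sigma\in G$ and $\mathbf j=(\sigma_{-m},\dots,\sigma_{-1})$. Suppose that $Z$ has direction in $\mathcal V_i$ and meets $f_{\mathbf j}(\mathbb B)$. Compare the factor of index $t$ with the value of $q_i$ in (6) at $S^{-t}\sigma$:

- the two sequences agree in their first $t$ symbols;
- the two directions are within $\theta^i_t$ of each other, by (4);
- $Z_t$ contains a point within $(2R+1)C\gamma^{m-t}$ of $x_{-t}(\sigma)$.

All these arguments lie in a fixed compact set, on which $\log q_i$ is bounded and uniformly continuous. Hence $\log Q_Z(\mathbf j)$ differs from the corresponding Birkhoff sum by $o(m)$, uniformly in $Z$. By (6) and the ergodic theorem, for almost every $\sigma\in G$ and all large $m$,
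$$Q_Z(\sigma_{-m},\dots,\sigma_{-1})\ge \mathrm e^{-m(h_i+2\epsilon)}\quad\text{for all such }Z. \tag{7}$$

*Step 3: the set $\mathcal J$.* For almost every $\sigma\in G$ and all large $m$, we have (7) together with
$$\theta^i_m\le\epsilon_0,\qquad c^{-1}\|M_m|_{E^i}\|\le \mathrm e^{m(\chi_i+\epsilon)},\qquad \mathbb P_0[\sigma_{-m},\dots,\sigma_{-1}]\le \mathrm e^{-m(h_0-\epsilon)}$$
for every $i$. These follow from (2) and, for the probability of the word, from the Shannon–McMillan–Breiman theorem.

By ergodicity, $\mathbb P_0(G\cap S^mG)\ge\mathbb P_0(G)^2/2$ for infinitely many $m$. Choose such an $m$ so large that all the above inequalities hold on a set $G'\subset G\cap S^mG$ of probability at least $\mathrm e^{-m\epsilon}$. Let $\mathcal J=\{(\sigma_{-m},\dots,\sigma_{-1}):\sigma\in G'\}$.

The bound on the probability of each word gives (a). Inequalities (4) and (5), with $S^{-m}\sigma\in G$, give (b). Inequality (7) and $\sum_{\mathbf j}Q_Z(\mathbf j)=1$ give (c).

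*Step 4: the mass of a ball.* Let $\mathbf j^1,\mathbf j^2,\dots$ be the independent uniform blocks preceding time $0$, the most recent first. Fix $y$ and $r\le1$. Put
$$l_i=\Big\lfloor\frac{\log(1/r)}{m(\chi_i+\epsilon)}\Big\rfloor,\quad l_{s+1}=0,\qquad Z^i_0=y+\bar V^i,\quad Z^i_l=f_{\mathbf j^l}^{-1}(Z^i_{l-1}).$$
By (b), every $Z^i_l$ has direction in $\mathcal V_i$. If $\|x_0-y\|\le r$, then (b) also gives $\operatorname{dist}(x_{-lm},Z^i_l)\le1$ for $l\le l_i$. In that case $Z^i_{l-1}$ meets $f_{\mathbf j^l}(\mathbb B)$.

Given $\mathbf j^1,\dots,\mathbf j^{l-1}$, this last event has probability at most $\mathrm e^{-m(h_0-h_i-4\epsilon)}$, by (a) and (c). Use the index $i$ for $l_{i+1}<l\le l_i$, multiply, and sum by parts:
$$\mathbb P(\|x_0-y\|\le r)\le\exp\Big(4\epsilon ml_1-m\sum_{i=1}^sl_i(h_{i-1}-h_i)\Big)\le \mathrm e^{mh_0}r^{d_\epsilon},$$
where
$$d_\epsilon=\sum_{i=1}^s\frac{h_{i-1}-h_i}{\chi_i+\epsilon}-\frac{4\epsilon}{\chi_1}.$$
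By (3), $d_\epsilon\ge d'$ when $\epsilon$ is small. The case $r>1$ is trivial. ∎

*Proof of Theorem 1.* A separated cycle is a separated subset of $\Lambda$, which gives the upper bound.

For the lower bound, let $0<d'<d_{\rm dyn}$ and take $\sigma$ from Lemma 2. Let $k$ be the least positive multiple of $m$ with $CR\gamma^k\le r$. If $lm\le t<lm+m$, then $x_t=f_{\mathbf j}(x_{lm})$ with $|\mathbf j|<m$, and $x_{lm}$ is independent of all modes from time $lm$ onward. The finitely many matrices $A_{\mathbf j}$ involved are invertible, so (1) holds with $\pi$ a constant multiple of $r^{d'}$. Since $k=O(\log(1/r))$, Lemma 1 gives
$$L(r)\ge c_3\,r^{-d'}/\log(1/r)$$
for some $c_3>0$ and all small $r$. ∎

### 2.3 Comparison with de Bruijn constructions

When the sets $f_j(\Lambda)$ are disjoint, $\overline d$ is the periodic dimension of [5], and the upper bound of Theorem 1 is Lemma 2.6 of that paper. The lower bound in [5] uses de Bruijn sequences, in which all windows of a given length are distinct. This is sharp, with no logarithmic loss, for strongly separated similarities with equal ratios. With overlaps, distinct windows may produce the same state. Lemma 1 acts on the states directly.

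A union bound in Lemma 1 would only give $N$ of order $\pi^{-1/2}$, and hence half of the exponent. Using the local lemma to avoid repetitions is a classical idea; see [10]. The selection of words by recurrence in Lemma 2 follows the horseshoe method of Katok [11], whose analogues for self-affine systems appear in [12, 13]. The additional ingredient here is (c), which controls every ball in spite of the overlaps.

## 3 Locked cycles for perturbed switched affine systems

### 3.1 System data

Consider
$$x^+=A_\sigma x+B_\sigma+w,\qquad\sigma\in u(x),\qquad\|w\|\le\lambda, \tag{8}$$
with $\lambda>0$. A *memoryless law* is any map $u$ from $\mathbb R^n$ to the nonempty subsets of $\mathbb K$. No regularity is required.

**Definition 2.** The law $u$ *locks* $\nu$ from $x_0$ if every solution of (8) from $x_0$ satisfies $\sigma_k=\nu(k+\tau)$ for some $\tau$ and all large $k$. Both $\tau$ and the transient may depend on the solution. The supremum of $N_\nu$ over the cycles locked by some law from some initial state is $N^*(\lambda)$.

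### 3.2 A limit on all memoryless laws

**Proposition 1.** Every locked cycle is $2\lambda$-separated. Hence $N^*(\lambda)\le L(2\lambda)$.

*Proof.* There are a shift $\tau$ and a finite solution, ending at some time $k_0$, all of whose continuations satisfy $\sigma_k=\nu(k+\tau)$ for $k\ge k_0$. Otherwise, successive extensions would produce a solution that violates each of the $N_\nu$ shifts infinitely often.

Continue this finite solution with $w=0$. Then $x_k-\rho_{k+\tau}\to0$. Let $\|y-\rho_i\|<\lambda$. For a large $k$ with $k+\tau\equiv i$, changing $w_{k-1}$ alone gives $x_k=y$. Since $u$ is memoryless, every solution from $y$ has the mode sequence $\nu(i),\nu(i+1),\dots$

If $\|\rho_i-\rho_{i'}\|<2\lambda$, apply this to their midpoint. It gives $\nu(i+\cdot)=\nu(i'+\cdot)$, so $i\equiv i'\pmod{N_\nu}$. ∎

### 3.3 Model-based design

We recall the conditions of [1], with phases $i$ taken modulo $N_\nu$. The variables are $\mu\in(0,1)$, $W_i\succ0$, $\zeta_i\in\mathbb R^n$ and $\delta_i>0$. Put
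$$\mathcal M_i=\operatorname{diag}\big((1-\mu)W_i,\ \mu-\delta_i\lambda^2,\ \delta_iI\big),\quad
\mathcal N_i=\begin{bmatrix}0\\-\zeta_{i+1}^\top\\I\end{bmatrix},\quad
\mathcal N_i'=\begin{bmatrix}W_i&0\\\zeta_i^\top&1\\0&0\end{bmatrix}.$$
The model-based condition is
$$\Phi_i=\begin{bmatrix}\mathcal M_i&\mathcal N_i+\mathcal N_i'\,[A_{\nu(i)}\ B_{\nu(i)}]^\top\\ *&W_{i+1}\end{bmatrix}\succ0\quad\text{for all }i. \tag{9}$$
The associated law is $u(x)=\{\nu(i):i\in\operatorname{argmin}_lV_l(x)\}$, where $V_l(x)=(x-\zeta_l)^\top W_l^{-1}(x-\zeta_l)$.

Let $N_{\rm model}(\lambda)$ be the supremum of $N_\nu$ over the cycles for which (9) has a solution with pairwise disjoint ellipsoids $\mathcal E(W_i^{-1},\zeta_i)$. The next fact comes from [1, 3]. A proof is included for completeness.

**Proposition 2.** For such a solution, the associated law locks $\nu$ from every initial state. Hence $N_{\rm model}(\lambda)\le N^*(\lambda)$.

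*Proof.* Take the Schur complement of $W_{i+1}$ in (9) and evaluate it at $(W_i^{-1}(x-\zeta_i),1,w)$. Under mode $\nu(i)$, this gives
$$V_{i+1}(x^+)\le(1-\mu)V_i(x)+\mu .$$
Thus $\limsup_k\min_iV_i(x_k)\le1$. For a small $\epsilon>0$, the sets $\{V_i\le1+\epsilon\}$ are still disjoint. Every solution enters one of them. In the set of index $i$, the unique minimizer is $i$, and the next state lies in the set of index $i+1$. ∎

## 4 Data-driven design

### 4.1 Measurement noise

As in [1], each mode is now known only through $p_j$ measured transitions,
$$X_j^+=[A_j\ B_j]Z_j+\omega_j,\qquad Z_j=\begin{bmatrix}X_j\\\mathbf 1^\top\end{bmatrix}.$$

**Assumption 2.** For every mode, $\omega_j\omega_j^\top\preceq p_j\lambda^2I$ and $Z_jZ_j^\top\succeq p_j\alpha^2I$, where $\alpha>0$ does not depend on $\lambda$.

The first inequality is a noise model of the type used in [4]. It holds whenever each noise sample has norm at most $\lambda$. The second is a uniform form of persistence of excitation. With
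$$Y_j=\begin{bmatrix}I&X_j^+\\0&-Z_j\end{bmatrix},\qquad\Psi_j=\operatorname{diag}(p_j\lambda^2I,\,-I),$$
and multipliers $\eta_i>0$, the data-driven condition of [1] is
$$\bar\Phi_i=\begin{bmatrix}\mathcal M_i&[\mathcal N_i\ \ \mathcal N_i']\\ *&\operatorname{diag}(W_{i+1},0)-\eta_iY_{\nu(i)}\Psi_{\nu(i)}Y_{\nu(i)}^\top\end{bmatrix}\succ0\quad\text{for all }i. \tag{10}$$
Define $N_{\rm data}(\lambda)$ in the same way as $N_{\rm model}(\lambda)$, with (10) in place of (9).

### 4.2 Main result

**Theorem 2.** Under Assumptions 1 and 2, there are $\kappa,\lambda_0>0$, depending only on $C,\gamma,R,\alpha$, such that
$$L(\kappa\lambda)\le N_{\rm data}(\lambda)\le N_{\rm model}(\lambda)\le N^*(\lambda)\le L(2\lambda),\qquad0<\lambda\le\lambda_0 .$$
Consequently, if $N$ is any of the three middle quantities,
$$d_{\rm dyn}\le\underline d=\liminf_{\lambda\to0}\frac{\log N(\lambda)}{\log(1/\lambda)}\le\limsup_{\lambda\to0}\frac{\log N(\lambda)}{\log(1/\lambda)}=\overline d\le\overline{\dim}_B\Lambda .$$

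*Proof.* By Theorem 1 and Propositions 1 and 2, it remains to show:

(i) condition (10) implies (9);

(ii) every $\kappa\lambda$-separated cycle satisfies (10) with disjoint ellipsoids.

Fix $i$ and let $j=\nu(i)$. Write a vector as $(a,b,c,y,z)$, where $(a,b,c)$ follows the blocks of $\mathcal M_i$, $y\in\mathbb R^n$, and $z=[A_j\ B_j]^\top y+e$. Let $\phi$ be the quadratic form of $\Phi_i$ at $(a,b,c,y)$, and put $g=(W_ia+b\zeta_i,\ b)$. The quadratic form of $\bar\Phi_i$ equals
$$\phi+2g^\top e+\eta_i\big(\|\omega_j^\top y-Z_j^\top e\|^2-p_j\lambda^2\|y\|^2\big). \tag{11}$$

*Proof of (i).* For $e=0$, the second term of (11) vanishes and the third is nonpositive. Hence $\bar\Phi_i\succ0$ implies $\Phi_i\succ0$.

*Proof of (ii).* Define
$$\mu=\frac{1-\gamma}2,\quad c_0=\frac{C^2}{1-\gamma},\quad\Gamma=2R^2+2,\quad\bar\eta=\frac{10\Gamma}{\mu\alpha^2},\quad H=1+\frac4\mu+2\bar\eta,$$
and put $\lambda_0=(c_0H)^{-1/2}$ and $\kappa=3\sqrt{c_0H}$. By Assumption 1, iterating the recursion
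$$U_{i+1}=I+\gamma^{-1}A_{\nu(i)}U_iA_{\nu(i)}^\top$$
gives a convergent series, whose sum is a periodic solution with $I\preceq U_i\preceq c_0I$. Choose
$$W_i=H\lambda^2U_i,\qquad\zeta_i=\rho_i,\qquad\delta_i=\frac{\mu}{2\lambda^2},\qquad\eta_i=\frac{\bar\eta}{p_j}.$$

We bound the three terms of (11). Since $\rho_{i+1}=A_j\rho_i+B_j$ and $1-\mu=\gamma+\mu$, completing two squares gives
$$\phi\ge\mu\,a^\top W_ia+\frac\mu2b^2+\frac{\delta_i}2\|c\|^2+\Big(H-\frac4\mu\Big)\lambda^2\|y\|^2 .$$
Since $W_i\preceq I$ and $\|\rho_i\|\le R$, we have $\|g\|^2\le\Gamma(a^\top W_ia+b^2)$. Therefore
$$2g^\top e\ge-\frac\mu4\big(a^\top W_ia+b^2\big)-\frac{4\Gamma}\mu\|e\|^2 .$$
Finally, $\|\omega_j^\top y-Z_j^\top e\|^2\ge\frac12\|Z_j^\top e\|^2-\|\omega_j^\top y\|^2$. By Assumption 2, the third term is at least
$$\frac{5\Gamma}\mu\|e\|^2-2\bar\eta\lambda^2\|y\|^2 .$$
The sum of these bounds is
$$\frac{3\mu}4a^\top W_ia+\frac\mu4b^2+\frac{\delta_i}2\|c\|^2+\lambda^2\|y\|^2+\frac\Gamma\mu\|e\|^2,$$
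so $\bar\Phi_i\succ0$. Each ellipsoid lies within $\kappa\lambda/3$ of its center $\rho_i$, so the ellipsoids are disjoint. ∎

**Remark 1.** The feasibility argument in (ii) applies to every cycle. Under Assumptions 1 and 2, ellipsoids of radius $O(\lambda)$ are therefore available uniformly in the cycle. The growth of the ellipsoids with the cycle length, observed in [1], stays bounded for this class of systems. The length is limited by the need to keep the ellipsoids apart.

## 5 Evaluation of the exponent

By Theorem 2, whenever $d$ exists, all three maximal lengths are $\lambda^{-d+o(1)}$.

### 5.1 Formulas from dimension theory

Let $\varsigma_1\ge\dots\ge\varsigma_n$ be the singular values of $A$, and put $\varphi^s(A)=\varsigma_1\cdots\varsigma_{\lfloor s\rfloor}\,\varsigma_{\lceil s\rceil}^{\,s-\lfloor s\rfloor}$. The *affinity dimension* $d_{\rm aff}$ is the infimum of the $s\in(0,n]$ for which $\sum_{\mathbf j}\varphi^s(A_{\mathbf j})$, taken over all words, is finite. It is set to $n$ if there is no such $s$.

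**Corollary 1.** Let Assumption 1 hold.

1. If the $f_j$ are similarities, with arbitrary overlaps, then $d=\dim_H\Lambda$.
2. If $\|A_j\|<1/2$ for all $j$, then $d=d_{\rm aff}$ for Lebesgue-almost every $(B_1,\dots,B_K)$.
3. If the $A_j$ are contractions generating a Zariski dense subgroup of $GL_n(\mathbb R)$, the sets $f_j(\Lambda)$ are disjoint, and $d_{\rm aff}<n$, then $d=d_{\rm aff}$.

*Proof.* In each case the two ends of Theorem 1 agree. In case 1, $d_{\rm dyn}=\dim_H\Lambda=\dim_B\Lambda$ by the variational principle of Feng and Hu [14].

In the other cases, $\overline{\dim}_B\Lambda\le d_{\rm aff}$ by [15]. In case 2, there is an ergodic law whose Lyapunov dimension, truncated at $n$, equals $d_{\rm aff}$ [16]. For almost all affine terms, this is the dimension of the distribution of $x_0$ [17]; see also [7, Section 1.3].

In case 3, [13, Theorem 1.4] gives strongly separated, Zariski dense subsystems $\mathcal J\subset\mathbb K^m$ whose uniform Bernoulli measures have Lyapunov dimension arbitrarily close to $d_{\rm aff}$. By [18, Theorem 1.2], the dimension of each such measure equals its Lyapunov dimension. ∎

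### 5.2 Fast sampling

Converter models have matrices close to the identity, which case 2 excludes. They are covered by the next result.

**Corollary 2.** Let $f_j$ be the time-$T$ map of $\dot x=F_jx+g_j$, where $F_j^\top P+PF_j\prec0$ for a common $P\succ0$. For positive weights $\theta_j$ of sum one, put
$$\bar F=\sum_j\theta_jF_j,\qquad\bar x=-\bar F^{-1}\sum_j\theta_jg_j,\qquad b_j=F_j\bar x+g_j .$$
If $(\bar F,[b_1\ \cdots\ b_K])$ is controllable for some such weights, then $d=n$ for every sufficiently small $T>0$.

*Proof.* The common matrix $P$ gives Assumption 1. We first show that some cube is covered by its images.

On the time interval $[-1,0]$, mix the vector fields with weights $\theta_j+\epsilon v_j(t)$, where $\sum_jv_j=0$. Writing $x=\bar x+\epsilon z$ gives
$$\dot z=\bar Fz+\sum_jv_jb_j+\epsilon\sum_jv_jF_jz. \tag{12}$$
Since $\sum_j\theta_jb_j=0$, the constraint on $v$ does not reduce the input directions. Let $Q=[-1,1]^n$. For each $y\in Q$, controllability gives a continuous input $v$, bounded uniformly in $y$, that steers (12) with $\epsilon=0$ from $z(-1)=0$ to $z(0)=y$. Fix $\epsilon>0$ so small that, for all $y\in Q$, the weights are positive and the solution of (12) with $z(0)=y$ has $z(-1)\in\frac12Q$.

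Going backward from time $0$, assign each sampling interval to the mode whose allotted time lags most behind the integral of its weight. All lags remain bounded by $KT$. Integration by parts and Grönwall's inequality then show that the switched and mixed backward solutions differ by $O(T)$, uniformly in $y$. Hence, for small $T$ and $m=\lfloor1/T\rfloor$, the cube $\mathcal P=\bar x+\epsilon Q$ satisfies
$$\mathcal P\subset\bigcup_{|\mathbf j|=m}f_{\mathbf j}(\mathcal P).$$

Define $\mathcal T:\mathcal P\to\mathcal P$ by $\mathcal T(x)=f_{\mathbf j}^{-1}(x)$, where $\mathbf j$ is the first word of length $m$ with $x\in f_{\mathbf j}(\mathcal P)$. This map is affine on finitely many polyhedral pieces, and it is expanding in the norm given by $P$. By Tsujii's theorem [19], every such map has an ergodic, absolutely continuous invariant probability measure.

A point with itinerary $\mathbf j^1,\mathbf j^2,\dots$ equals $\lim_lf_{\mathbf j^1}\circ\dots\circ f_{\mathbf j^l}(0)$. The itineraries therefore define an $S^m$-ergodic law under which $x_0$ is absolutely continuous. Thus $d_{\rm dyn}=n$, and Theorem 1 concludes. ∎

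## 6 Examples

### 6.1 A boost converter

In normalized variables, a boost converter with losses has
$$F_1=\begin{bmatrix}-a&0\\0&-b\end{bmatrix},\qquad F_2=\begin{bmatrix}-a&-1\\1&-b\end{bmatrix},\qquad g_1=g_2=\begin{bmatrix}1\\0\end{bmatrix},\qquad a,b>0 .$$
Suppose that $|a-b|<1$ and take equal weights. Then $\bar F$ has no real eigenvector and $b_2-b_1\ne0$, so Corollary 2 applies. For each small fixed $T$, the longest cycle that can be locked has length $\lambda^{-2+o(1)}$. Under Assumption 2, condition (10) attains this exponent.

### 6.2 An exponent below the box dimension

A packing argument suggests that $d$ should be the box dimension. This fails for Bedford–McMullen carpets.

Fix integers $2\le a<b$. Let $A_j=\operatorname{diag}(1/a,1/b)$ and $B_j=(c_j/a,\ c_j'/b)^\top$, where the pairs $(c_j,c_j')\in\{0,\dots,a-1\}\times\{0,\dots,b-1\}$ are distinct. Call $c_j$ the column of mode $j$, and let $K_c$ be the number of modes in column $c$. Put
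$$\vartheta=\frac{\log a}{\log b},\qquad D=\log_a\sum_cK_c^\vartheta .$$
By [20, 21], $D=\dim_H\Lambda$, and a Bernoulli measure has this dimension. Moreover $D<\dim_B\Lambda$, unless all nonzero $K_c$ are equal.

**Proposition 3.** For these systems, $L(r)\le K(2a/r)^D$ for $r\le1$, and $d=D$.

*Proof.* Let $\nu$ be $r$-separated. Let $k$ be the least integer with $a^{-k}\le r/2$, and let $l=\lceil\vartheta k\rceil$. For each phase, record the last $l$ modes and the columns of the $k-l$ modes before them. Two phases with the same record have states within $\sqrt2\,a^{-k}<r$ of each other. All records are therefore distinct.

Choose the phase uniformly at random. The modes at all lags then have the same distribution. Let $h$ be its entropy, and let $\bar h$ be the entropy of the column distribution $(\pi_c)$. Subadditivity of entropy and Jensen's inequality give
$$\log N_\nu\le k\bar h+l(h-\bar h)\le k\sum_c\pi_c\log\frac{K_c^\vartheta}{\pi_c}+\log K\le kD\log a+\log K .$$
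This proves the bound on $L(r)$. Theorem 1 gives $\underline d\ge D$. ∎

For instance, take $a=2$, $b=4$ and three modes, with $K_0=1$ and $K_1=2$. Then $d=\log_2(1+\sqrt2)\approx1.272$, while $\dim_B\Lambda=1+\log_4(3/2)\approx1.292$.

### 6.3 An exponent above the Hausdorff dimension

All the values found so far equal $\dim_H\Lambda$. A cycle can do better by varying its mode statistics on the time scale $\log(1/r)$. The construction below is inspired by the cyclic schedules with which Das and Simmons [22] separated the Hausdorff and dynamical dimensions. Their schedules are periodic in the logarithm of time, whereas this one is periodic in time. The constants are not optimized.

Let $q=224$ and $\beta=4^q$. A mode has a *type* $i\in\mathbb Z/3\mathbb Z$ and a *digit* $e\in\{0,2,\dots,\beta^q-2\}$. It acts on the three coordinates by
$$x^{(i)}\mapsto\frac{x^{(i)}+e}{\beta^q},\qquad x^{(i+1)}\mapsto\frac{x^{(i+1)}}{\beta^q},\qquad x^{(i+2)}\mapsto\frac{x^{(i+2)}+\beta-1}{\beta}.$$
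It writes a digit in one coordinate, contracts the next one strongly, and contracts the third much less.

The images of $[0,1]^3$ are disjoint subsets of $[0,1]^3$. Indeed, coordinate $i$ separates modes of type $i$ from each other, and coordinate $i+2$ separates type $i$ from type $i+1$.

**Theorem 3.** For this strongly separated system,
$$\dim_H\Lambda\le2-\frac3q<2-\frac2q\le\underline d .$$

*Proof. Lower bound on $\underline d$.* Apply types $1,2,3$ in turn, each for $\ell$ steps, with independent uniform digits. By symmetry, consider a time at which $u\in[0,\ell)$ steps of type 1 have just been made. Going backward, one meets $u$ modes of type 1, then $\ell$ of type 3, then $\ell$ of type 2.

Consider the following $2\ell$ digits. The last column gives the total contraction of the relevant coordinate, from the oldest of these digits to the present.

| Digits | Coordinate | Contraction |
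|---|---|---|
| the last $u$ of type 1 | 1 | $\beta^{-qu}$ |
| the last $\ell$ of type 3 | 3 | $\beta^{-(u+q\ell)}$ |
| the last $\ell-u$ of type 2 | 2 | $\beta^{-(qu+\ell+q(\ell-u))}$ |

Suppose that two sequences differ in one of these digits, and look at the most recent difference of that type. Since digits are even, the present states are at least $\beta^{-(q+1)\ell}$ apart.

Hence (1) holds with $c_1r=\beta^{-(q+1)\ell}/3$ and $\pi=(2\beta^{-q})^{2\ell}$. Lemma 1 applies for large $\ell$, with $k=O(\ell)$ a multiple of $3\ell$. Since $L$ is monotone and these radii form a geometric sequence,
$$\underline d\ge\frac{2(q-\log_\beta2)}{q+1}\ge2-\frac2q .$$

*Upper bound on $\dim_H\Lambda$.* For any sequence $\sigma$, let $n_i(t)$ count the modes of type $i$ among $\sigma_{-1},\dots,\sigma_{-t}$, interpolated linearly for real $t$. For an integer $\ell\ge1$, define $\tau_i=\tau_i(\ell)\in[\ell,q\ell]$ by
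$$n_i(\tau_i)+n_{i-1}(\tau_i)+\frac{n_{i+1}(\tau_i)}q=\ell, \tag{13}$$
and put $J(\ell)=\sum_in_i(\tau_i(\ell))$. We claim that
$$J(\ell)\le(2-4/q)\ell\quad\text{for infinitely many }\ell. \tag{14}$$

Suppose that the inequality fails for all large $\ell$. Fix such an $\ell$, and relabel the types cyclically so that $\tau_1$ is the smallest. By (13),
$$\frac{4\ell}q>2\ell-J(\ell)=\big[n_1(\tau_2)-n_1(\tau_1)\big]+\frac{n_3(\tau_2)}q+n_2(\tau_3)+\frac{n_1(\tau_3)}q .$$
All four terms are nonnegative. Using (13) again, we obtain two facts that do not depend on the labels:
$$\max_i\tau_i(\ell)\le5\ell,\qquad\min_in_i(\ell)<4\ell/q. \tag{15}$$

Apply (15) at $25\ell$, and relabel so that $n_2(25\ell)<100\ell/q$. In the sum $J(5\ell)>10\ell-20\ell/q$, the term of type 2 is then below $100\ell/q$, and the term of type 3 is at most $5\ell$. Therefore
$$n_1(\tau_1(5\ell))>5\ell-120\ell/q .$$
Equation (13) now gives $n_3(5\ell)\le n_3(\tau_1(5\ell))<120\ell/q$. It follows that
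$$J(\ell)\le\ell+n_2(5\ell)+n_3(5\ell)<(1+220/q)\ell=(2-4/q)\ell .$$
This contradiction proves (14).

Let $\Lambda_\ell$ be the set of points $x_0(\sigma)$ with $J(\ell)\le(2-4/q)\ell$. This condition depends only on the last $q\ell$ types. Given these types, coordinate $i$ is determined up to $\beta^{-q(\ell-1)}$ by the digits of type $i$ among the last $\lfloor\tau_i\rfloor$ modes. So $\Lambda_\ell$ is covered by at most
$$3^{q\ell}\beta^{q\ell(2-4/q)}\le\beta^{q\ell(2-3/q)}$$
cubes of side $\beta^{-q(\ell-1)}$. By (14), every point of $\Lambda$ belongs to infinitely many $\Lambda_\ell$. Summing over $\ell\ge\ell_0$ and letting $\ell_0\to\infty$ shows that the $s$-dimensional Hausdorff measure of $\Lambda$ vanishes for every $s>2-3/q$. ∎

In particular, the equality between periodic and Hausdorff dimension proved in [5] does not extend to all strongly separated self-affine systems. Proposition 3 and Theorem 3 also show that each outer inequality of Theorem 1 can be strict.

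## 7 Conclusion

For invertible modes that are stable under arbitrary switching, the longest cycle that a memoryless law can lock is governed by separated periodic orbits. The LMIs of [1] reach this length up to a constant factor in the noise level, including when they use uniformly exciting noisy data. The growth exponent lies between the dynamical and upper box dimensions, and it has been computed for several classes.

Two questions are left open. We have not proved that $\underline d=\overline d$ for every system, and Theorem 3 shows that a general formula must account for time-varying mode statistics. Systems with marginally stable or unstable modes, including the numerical example of [1], lie outside Assumption 1.
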